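# One Monotone Function Decides the Stability of Nesterov's Dynamics in Quadratic Games with a Normal Pseudo-Gradient Matrix

Claude

*Autonomous unpublished manuscript*

## Introduction

Nesterov's accelerated gradient descent (NAGD) is modeled in continuous time by the equation of Su, Boyd and Candès [8]. In a quadratic game, the gradient in that equation is replaced by a linear map $\mathcal G$ that need not be symmetric. For normal $\mathcal G$, Paek [6, Theorem 1] showed that the spectrum decides the outcome. If every eigenvalue is real and nonnegative, the origin is Lyapunov stable and each trajectory converges to an explicit point of the null space. Any other eigenvalue produces exponentially growing trajectories. Both that proof and its later version [7] solve a scalar equation in Bessel functions, as [8] does for symmetric matrices, and then quote asymptotic expansions at large real and complex arguments. Ochoa, Abdelgalil and Poveda [4] study instability by averaging, under additional hypotheses on the matrix.

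This paper proves Paek's theorem in full from one substitution and one derivative, whose sign gives both the decay and the growth. No special functions, asymptotic expansions, integral equations or Grönwall estimates are needed. The function we differentiate is Sonin's [9, Section 7.31], and the decay half of the argument is his classical one. The step for which we know no earlier source is the growth half. Once a complex exponential is factored out, Sonin's function becomes indefinite and nondecreasing, and so bounds the solution from below. Detecting instability with such a function is Chetaev's idea [3, Theorem 4.3], which the introduction of [6] mentions but its proof does not use.

## Notations and Preliminaries

We write $w^*$ for the conjugate transpose, $\|\cdot\|_2$ for the Euclidean norm and its induced matrix norm, and $\mathcal N(\mathcal G)$ and $\mathcal R(\mathcal G)$ for the null space and range. For $\lambda\in\mathbb C$, set

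$$\beta(\lambda)\triangleq|\Im\sqrt\lambda|.$$

This number does not depend on the choice of square root, and it is positive exactly when $\lambda\notin\mathbb R_{\ge0}$.

### Nesterov Dynamics in a Quadratic Game

Suppose that player $i\in\{1,\dots,n\}$ chooses the $i$th coordinate of $x\in\mathbb R^n$ and pays $x^\top Q_ix$. Differentiating each cost in its own player's coordinate gives the pseudo-gradient $\mathcal Gx$, where $\mathcal G_{ij}=(Q_i+Q_i^\top)_{ij}$ is real. For a fixed $t_0>0$, the NAGD dynamics are

$$\ddot x+\frac3t\dot x+\mathcal Gx=0,\qquad t\ge t_0. \tag{1}$$

The state is $(x,\dot x)\in\mathbb R^{2n}$. The origin is *Lyapunov stable* if for every $\varepsilon>0$ there is a $\delta>0$ such that any state of norm less than $\delta$ at time $t_0$ has norm less than $\varepsilon$ for all $t\ge t_0$.

### Scope of This Paper

Theorem 1 below contains every assertion of [6, Theorem 1]. Apart from calculus, its proof uses two standard facts:

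- A normal matrix has an orthonormal eigenbasis in $\mathbb C^n$.
- A linear ODE with continuous coefficients on $[t_0,\infty)$ has exactly one solution on that whole interval with a prescribed state at any given time.

The eigenbasis in [6] is written in $\mathbb R^n$, which is possible only for symmetric $\mathcal G$. We allow complex eigenvectors, so that non-real eigenvalues are covered as intended there.

## Projected Dynamics

As in [6, 7], we project onto left eigenvectors. The converse statement below ensures that a growing complex mode is attained by a real trajectory.

**Proposition 1** (Projection and lifting). *Let $w\in\mathbb C^n\setminus\{0\}$ satisfy $w^*\mathcal G=\lambda w^*$. If $x$ solves (1), then $y=w^*x$ solves*

$$\ddot y+\frac3t\dot y+\lambda y=0. \tag{2}$$

*Conversely, let $y$ be a solution of (2), assumed real if $\lambda$ is real. Then $w^*x=cy$ for some real solution $x$ of (1) and some constant $c\neq0$.*

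*Proof.* Multiplying (1) by $w^*$ gives (2). For the converse, choose $\xi\in\mathbb R^n$ with $c\triangleq w^*\xi\ne0$. Then

$$w^*(a\xi+b\,\mathcal G\xi)=c\,(a+b\lambda),\qquad a,b\in\mathbb R.$$

Both $y(t_0)$ and $\dot y(t_0)$ have the form $a+b\lambda$ with $a,b$ real. We can therefore choose real $x(t_0)$ and $\dot x(t_0)$ so that $w^*x$ and $cy$ have the same initial state. By uniqueness they coincide. $\square$

## Projected Analysis for Zero and Nonzero Eigenvalues

### Zero eigenvalue: direct integration

**Lemma 1** (Null modes). *If $\lambda=0$, every solution of (2) satisfies*

$$\dot y(t)=\Big(\frac{t_0}{t}\Big)^3\dot y(t_0),\qquad \lim_{t\to\infty}y(t)=y(t_0)+\frac{t_0}{2}\dot y(t_0). \tag{3}$$

*Proof.* Equation (2) says that $t^3\dot y$ is constant, which is the first formula. Integrating that formula over $[t_0,\infty)$ gives the second. $\square$

### Nonzero eigenvalue: one monotone function

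**The substitution.** Equation (2) is equivalent to $\ddot u+\big(\lambda-\frac{3}{4t^2}\big)u=0$ for $u=t^{3/2}y$, because $\ddot u=t^{3/2}\big(\ddot y+\frac3t\dot y+\frac{3}{4t^2}y\big)$. Write $u=e^{\mu t}z$, with $\mu\in\mathbb C$ to be chosen. Then $y=t^{-3/2}e^{\mu t}z$ solves (2) if and only if

$$\ddot z+2\mu\dot z+kz=0,\qquad k(t)\triangleq\lambda+\mu^2-\frac{3}{4t^2}. \tag{4}$$

**The derivative.** On an interval where $k$ is real and nonzero, define

$$V\triangleq|z|^2+\frac{|\dot z|^2}{k}.$$

Since $\ddot z+kz=-2\mu\dot z$,

$$\dot V=\frac2k\,\Re\big(\overline{\dot z}\,(\ddot z+kz)\big)-\frac{\dot k}{k^2}|\dot z|^2=-\big(\dot k+4k\,\Re\mu\big)\frac{|\dot z|^2}{k^2}. \tag{5}$$

The function $V$ bounds $|z|^2$ from above when $k>0$ and from below when $k<0$. These are the two cases of the next lemma.

**Lemma 2** (Decay and growth of modes).

1. *If $\lambda>0$, then $y$ and $\dot y$ are $\mathcal O(t^{-3/2})$ for every solution of (2).*
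2. *If $\lambda\notin\mathbb R_{\ge0}$ and $\beta=\beta(\lambda)$, then (2) has a solution $y_+$, real if $\lambda$ is real, such that*

$$|y_+(t)|\ge t^{-3/2}e^{\beta t}\qquad\text{for all } t\ge\max\Big\{t_0,\frac1{2\beta}\Big\}. \tag{6}$$

*Proof.* **Decay.** Take $\mu=0$ and $T=\max\{t_0,\lambda^{-1/2}\}$. For $t\ge T$ we have $0<k<\lambda$ and $\dot k>0$. By (5), $V$ is nonincreasing there, so

$$|z(t)|^2+\frac{|\dot z(t)|^2}{\lambda}\le V(t)\le V(T).$$

Hence $y=t^{-3/2}z$ and $\dot y=t^{-3/2}\big(\dot z-\frac{3}{2t}z\big)$ are $\mathcal O(t^{-3/2})$.

**Growth.** Take $\mu=\pm i\sqrt\lambda$, with the sign that makes $\Re\mu=\beta$, and let $T=\max\{t_0,1/(2\beta)\}$. For $t\ge T$,

$$k=-\frac{3}{4t^2}<0,\qquad \dot k+4k\beta=\frac{3}{2t^3}(1-2\beta t)\le0.$$

By (5), $V$ is nondecreasing there. Let $z$ be the solution of (4) on $[t_0,\infty)$ with $z(T)=1$ and $\dot z(T)=0$. Then

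$$|z(t)|^2\ge V(t)\ge V(T)=1,\qquad t\ge T,$$

so $y_+=t^{-3/2}e^{\mu t}z$ satisfies (6). If $\lambda$ is real, then it is negative, and $\mu$, $z$ and $y_+$ are all real. $\square$

Assembling the modes gives the main theorem.

**Theorem 1** (Spectral characterization; Paek [6]). *Let $\mathcal G\in\mathbb R^{n\times n}$ be normal, with orthonormal eigenbasis $w_1,\dots,w_n\in\mathbb C^n$ and eigenvalues $\lambda_1,\dots,\lambda_n$. Along any solution of (1), each mode $y_i\triangleq w_i^*x$ solves (2) with $\lambda=\lambda_i$. In addition:*

1. ***Instability.*** *If some $\lambda_i\notin\mathbb R_{\ge0}$, the origin is not Lyapunov stable. There are arbitrarily small real initial states whose solutions grow exponentially: for some $C>0$ and all large $t$,*

   $$\|x(t)\|_2\ge|y_i(t)|\ge C\,t^{-3/2}e^{\beta(\lambda_i)t}.$$

2. ***Stability and convergence.*** *If every $\lambda_i\in\mathbb R_{\ge0}$, the origin is Lyapunov stable. Modes with $\lambda_i>0$ satisfy $y_i,\dot y_i=\mathcal O(t^{-3/2})$, and modes with $\lambda_i=0$ satisfy (3). With $\Pi$ the orthogonal projector onto $\mathcal N(\mathcal G)$,*

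   $$\dot x(t)\to0,\qquad x(t)\to\Pi\Big(x(t_0)+\frac{t_0}{2}\dot x(t_0)\Big). \tag{7}$$

   *In particular, $(x,\dot x)\to0$ when $\mathcal G$ is positive definite.*

*Proof.* Since $\mathcal G=\sum_j\lambda_jw_jw_j^*$, we have $w_i^*\mathcal G=\lambda_iw_i^*$, and Proposition 1 gives the modal equations.

**Part 1.** Proposition 1 lifts the solution $y_+$ of Lemma 2 to a real solution $x$ with $w_i^*x=cy_+$ and $c\ne0$. By (6) and the Cauchy–Schwarz inequality, the solution $\eta x$ obeys the stated bound with $C=\eta|c|$, for every $\eta>0$. Each of these solutions is unbounded, and their initial states tend to zero with $\eta$.

**Part 2.** Lemmas 1 and 2 give the statements about the modes. Taking limits in $x=\sum_iy_iw_i$ and $\dot x=\sum_i\dot y_iw_i$ gives (7), because $\Pi=\sum_{\lambda_i=0}w_iw_i^*$.

In particular, every solution has a bounded state on $[t_0,\infty)$. The $2n$ columns of the state transition matrix $\Phi(t,t_0)$ are such states, so $M\triangleq\sup_{t\ge t_0}\|\Phi(t,t_0)\|_2$ is finite. Lyapunov stability follows with $\delta=\varepsilon/M$. $\square$

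### Remarks on the method and its reach

Nothing below is needed for Theorem 1.

**Remark 1** (Where the work is saved). The substitution $u=t^{3/2}y$ is Liouville's, and factoring out $e^{\mu t}$ is a standard first step in deriving asymptotic expansions. The usual continuation is to set up an integral equation and estimate its solution [5, Chapters 6 and 7]; see [1] for a recent treatment with $\lambda>0$. Work of this kind lies behind the expansions quoted in [6, 7], and identity (5) replaces it.

Energy methods for decay are well established in optimization [2, 8]. When the coefficient of $y$ is not real, however, the cross terms in the derivative of the usual energy no longer cancel. The choice $\mu^2=-\lambda$ moves the complex parameter to the coefficient of $\dot z$, where only its real part enters (5). Negative and non-real eigenvalues then need no separate estimates.

**Remark 2** (Non-normal matrices and generic initial states). The following extensions, obtained in [7] from Bessel asymptotics, also follow from the lemmas above.

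*If $\mathcal G$ is diagonalizable with spectrum in $\mathbb R_{\ge0}$, then Part 2 holds with $\Pi$ the projector onto $\mathcal N(\mathcal G)$ along $\mathcal R(\mathcal G)$.* Take a real eigenbasis $\{v_i\}$ and its dual basis $\{w_i\}$. The same proof applies with $y_i=w_i^*x$, $x=\sum_iy_iv_i$ and $\Pi=\sum_{\lambda_i=0}v_iw_i^*$.

*If a real matrix $\mathcal G$ has an eigenvalue $\lambda\notin\mathbb R_{\ge0}$, then every initial state outside a proper subspace of $\mathbb R^{2n}$ leads to exponential growth.* Let $w$ be a left eigenvector for $\lambda$, and put $y=w^*x$. By (2), $W\triangleq t^3(y_+\dot y-\dot y_+y)$ is constant. Hence (6) gives

$$\frac{d}{dt}\Big(\frac{y}{y_+}\Big)=\frac{W}{t^3y_+^2}=\mathcal O\big(e^{-2\beta(\lambda)t}\big).$$

So $\ell\triangleq\lim_{t\to\infty}y/y_+$ exists. It is a real-linear function of the initial state, and Proposition 1 shows that it is not identically zero. Outside its kernel, $|y(t)|\ge\frac12|\ell|\,t^{-3/2}e^{\beta(\lambda)t}$ for all large $t$.

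## Worked Examples

We apply the results, with $t_0=1$, to three of the matrices simulated in [6].

**Positive definite.** The matrix $\begin{bmatrix}0.4&0.2\\0.2&0.8\end{bmatrix}$ has eigenvalues $0.6\pm\sqrt{0.08}>0$. Every solution satisfies $x,\dot x=\mathcal O(t^{-3/2})$.

**Low rank.** The matrix $\begin{bmatrix}1&2\\2&4\end{bmatrix}$ has eigenvalues $0$ and $5$. By (7),

$$x(t)\to\frac15\begin{bmatrix}4&-2\\-2&1\end{bmatrix}\Big(x(1)+\frac12\dot x(1)\Big).$$

**Non-real spectrum.** The normal matrix $\begin{bmatrix}6&1.5\\-1.5&6\end{bmatrix}$ has eigenvalues $6\pm1.5i$, so $\beta=\big((\sqrt{38.25}-6)/2\big)^{1/2}\approx0.304$. By (6) and Proposition 1, a suitably scaled real solution satisfies $\|x(t)\|_2\ge t^{-3/2}e^{\beta t}$ for every $t\ge1.65$.
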